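# Edge Caching Against a Clairvoyant: Regret Rates for Lagged-Demand Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge cache is often driven by a linear forecast from the last $d$ request counts, and then compared with a clairvoyant cache that knows the realized demand of each slot. For general features, this comparison forces linear regret. This paper shows that lagged-demand features are different, and determines how closely the clairvoyant can be followed. Specifically, over $T$ slots the optimal regret at the hardest location is bounded for $d=1$, of order $\ln T$ for $d=2$, of order $T^{1/3}$ for $d=3$, and of order $\sqrt T$ for $d\ge4$. In the last case the dependence on the cache and library sizes is also tight. Outside one exceptional family, the regret exponent of each location is identified from its parameter vector, and it equals $0$, $1/4$, $1/3$ or $1/2$. One algorithm attains these exponents without knowing the parameter. The analysis rests on a new bound for the variation of a vector martingale inside moving slabs.

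## I. Introduction

An edge node (EN) stores only part of a content library, so it must anticipate which files will be requested. Yang *et al.* [1], [2] model the expected demand of a file as a linear function of its features, with one parameter vector per location. They measure regret against the cache that is best for the *realized* demand of each slot, and state a bound of order $\sqrt T$ up to logarithms.

For general features, no policy meets that bound. Let two files have the same constant feature and independent, fair $\{0,1\}$ demands. A cache of size one then loses $1/4$ per slot. The proof in [1] overlooks this because it applies a confidence interval for the mean to the realized demand. However, the experiments of [1] use special features, namely the view counts of the preceding five days. Is the clairvoyant benchmark attainable for these features, and at what rate?

Earlier results do not answer this question. Linear combinatorial bandits compete with the best conditional mean [3], and no-regret caching competes with a fixed cache [4]. Variation-budget bounds [5] require slowly changing rewards, whereas seasonal demand may change by a constant in every slot. Brownian and autoregressive bandits [6], [7] receive fresh noise at a constant rate and have linear regret.

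In this paper, we show that the benchmark is attainable. Our contributions are as follows.

- Bounded nonnegative demand that is linear in its own past has bounded total noise variance, whatever the coefficients. This gives $O(\sqrt T)$ regret. The closest observation we know is that nonnegative exponential-smoothing models converge [8].
- We classify the optimal rate by the response of demand to a single shock, with matching lower bounds. The rates $\ln T$, $T^{1/4}$, $T^{1/3}$ and $\sqrt T$ all occur at the window length $d=5$ used in [1].
- We prove that a bounded martingale has expected variation $O(\sqrt{rT})$ inside any deterministic sequence of slabs of width $r$. This localizes the $\sqrt T$ law of Mertens and Zamir [9]. It also contains the $\Omega(n^3)$ bound on the number of topplings that move mass a distance $n$ on a line, which underlies the maximum overhang theorem [10]. Toppling single sites gives an exponent that grows with the dimension [11], while for slabs our exponent is the same in every dimension.

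Section II gives the model and Section III the algorithm. Upper bounds are proved in Section IV and lower bounds in Section V. Section VI concludes.

## II. System Model and Problem Formulation

### A. Network Model

The library has $F$ files of unit size, and an EN caches $c$ of them, where $1\le c<F$. Let $k=\min\{c,F-c\}$. As in the analysis of [1], demands are real numbers in $[0,\gamma]$. Regret adds over the $N$ ENs and scales with $\gamma$, so we treat one EN and set $\gamma=1$.

### B. Content Popularity with Lagged Features

Let $y_{f,t}\in[0,1]$ be the demand for file $f$ in slot $t$, for $1-d\le t\le T$. Let $\mathcal H_t$ be the history through slot $t$. The feature vector is $x_{f,t}=(y_{f,t-1},\dots,y_{f,t-d})^\top$. A demand process is *admissible* for the location parameter $\theta\in\mathbb R^d$ if
$$m_{f,t}:=\mathbb E[y_{f,t}\mid\mathcal H_{t-1}]=\theta^\top x_{f,t},\qquad 1\le t\le T. \tag{1}$$
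The shocks $\xi_{f,t}=y_{f,t}-m_{f,t}$ are otherwise arbitrary, and may be dependent across files. As in [1], the EN sees the features of all files.

Define the impulse response $(g_j)$ by
$$P(z)=1-\sum_{i=1}^d\theta_iz^i,\qquad \frac1{P(z)}=\sum_{j\ge0}g_jz^j .$$
Call $\theta$ *persistent* if $P(1)=0$ and $(g_j)$ is bounded. In that case $P$ has no zeros inside the unit circle, and its zeros on the circle are simple. They form a set $\mathcal U\ni1$ that is closed under conjugation. Partial fractions split the response into a lasting and a transient part, as in [12]:
$$g_j=\bar g_j+\tau_j,\qquad \bar g_j=\sum_{\lambda\in\mathcal U}a_\lambda\lambda^j,\qquad |\tau_j|\le C\rho^{2j}. \tag{2}$$
Here $a_\lambda\ne0$ and $0<\rho<1$. Throughout, $C$ denotes positive constants that depend only on $\theta$.

A persistent $\theta$ is *periodic* if $\mathcal U$ consists of roots of unity, and *aperiodic* otherwise. Lag $j\ge0$ is *hidden* if $\bar g_j=0\ne g_j$, so that a shock acts at that lag only through its transient. Since $g_0=1$, lag $0$ is hidden exactly when $\bar g_0=0$.

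### C. Problem Formulation

Write $y_t(S)=\sum_{f\in S}y_{f,t}$, and similarly for $m$, $\xi$ and $x$. A policy chooses a set $S_t$ of $c$ files on the basis of $\mathcal H_{t-1}$. Let $S_t^*$ maximize $y_t(S)$ over such sets. The regret of [1] is
$$R(T)=\mathbb E\sum_{t=1}^T\big[y_t(S_t^*)-y_t(S_t)\big].$$
Let $R^*_\theta(T)$ be the infimum over policies of the supremum of $R(T)$ over admissible processes. The *regret exponent* of $\theta$ is $\limsup_{T\to\infty}\ln(1+R^*_\theta(T))/\ln T$.

## III. Caching Algorithm for Lagged Demand

### A. Predictability of Content Demand

The model limits how much noise a file can ever receive. Let $b_j=1-\sum_{i=1}^j\theta_i$ and $B=\sum_{j=0}^{d-1}|b_j|\le d(1+\sqrt d\,\|\theta\|)$.

**Lemma 1.** *Every admissible process satisfies $\sum_{t=1}^T\mathbb E\xi_{f,t}^2\le B^2$ for each $f$. If $\theta$ is not persistent, then also $\sum_{t=1}^T\mathbb E|\xi_{f,t}|\le C$.*

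The proof is in Appendix A. It remains to find out how much of this noise can be spent on files that are nearly tied.

### B. Caching Algorithm

The features of slot $t+1$ reveal $S_t^*$, so the EN can learn to imitate the clairvoyant. For this we use Sakaue's CoRectron [13], a form of the second-order perceptron [14].

**Algorithm 1.** Set $V_0=k^2I_d$ and $h_0=0$. In slot $t$:

1. Cache the set $S_t$ of $c$ files with the largest scores $x_{f,t}^\top V_{t-1}^{-1}h_{t-1}$.
2. After the slot, compute $z_t=x_t(S_t^*)-x_t(S_t)$.
3. Set $V_t=V_{t-1}+z_tz_t^\top$ and $h_t=h_{t-1}+z_t$.

The algorithm needs neither $\theta$ nor $T$.

## IV. Regret Analysis

Our main tool is the following lemma, proved in Appendix B. Part (ii) is the standard local-time estimate. Part (i) allows the slab to move.

**Lemma 2.** *Let $Z_0,\dots,Z_T$ be a martingale in the unit ball of $\mathbb R^q$, and let $v_1,\dots,v_T$ be deterministic vectors in that ball. For $r>0$, put $X_t=v_t^\top Z_{t-1}$, $X_t'=v_t^\top Z_t$ and $I_t=\mathbf 1\{|X_t|\le r,\ |X_t'|\le r\}$.*

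*(i) We have $\sum_t\mathbb E\big[|X_t'-X_t|I_t\big]\le3q^{1/4}\sqrt{rT}$.*

*(ii) If all $v_t$ are equal, then $\sum_t\mathbb E\big[(X_t'-X_t)^2I_t\big]\le2r$.*

**Theorem 1.** *On every admissible process, Algorithm 1 satisfies*
$$R(T)\le3B\sqrt{2kFT}+k\big(d\ln(1+T)+\|\theta\|^2\big). \tag{3}$$
*Moreover, with constants depending only on $\theta$ and $F$:*

*(a) $R(T)=O(T^{1/3})$ if $\theta$ is persistent and lag $0$ is not hidden.*

*(b) $R(T)=O(T^{1/4})$ if $\theta$ is periodic and lag $0$ is not hidden.*

*(c) $R(T)=O(\ln T)$ if $\theta$ is periodic with no hidden lag, or is not persistent.*

*Proof.* Let $S_t^\circ$ maximize $m_t(S)$, and define
$$\Gamma_t=\xi_t(S_t^*)-\xi_t(S_t^\circ)=\big[y_t(S_t^*)-y_t(S_t^\circ)\big]+\big[m_t(S_t^\circ)-m_t(S_t^*)\big].$$
Both brackets are nonnegative. Let $\Gamma=\sum_t\mathbb E\Gamma_t$.

**Cost of learning.** This step follows [13]. Put $u_t=\theta^\top z_t=m_t(S_t^*)-m_t(S_t)$ and $U=\sum_tu_t$. Since $\xi_t(S_t)$ and $\xi_t(S_t^\circ)$ have mean zero, $R(T)=\mathbb EU+\Gamma$. Also $|u_t|\le k$ and $u_t\ge-\Gamma_t$, so $u_t^2\le k(u_t+2\Gamma_t)$.

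The choice of $S_t$ gives $h_{t-1}^\top V_{t-1}^{-1}z_t\le0$, and $V_t^{-1}z_t$ is a positive multiple of $V_{t-1}^{-1}z_t$. Hence $h_t^\top V_t^{-1}h_t\le h_{t-1}^\top V_{t-1}^{-1}h_{t-1}+z_t^\top V_t^{-1}z_t$. As $\|z_t\|^2\le dk^2$, summing gives
$$h_T^\top V_T^{-1}h_T\le\ln\frac{\det V_T}{\det V_0}\le\ell:=d\ln(1+T).$$
Therefore
$$2U=2\theta^\top h_T\le k\ell+\theta^\top V_T\theta/k\le k\ell+k\|\theta\|^2+U+2\sum_t\Gamma_t,$$
and so
$$R(T)\le3\Gamma+k(\ell+\|\theta\|^2). \tag{4}$$
At most $2k$ files contribute to $\Gamma_t$, so $\Gamma_t^2\le2k\sum_f\xi_{f,t}^2$. Lemma 1 and Cauchy–Schwarz now give (3). If $\theta$ is not persistent, Lemma 1 gives $\Gamma\le CF$. From now on, $\theta$ is persistent.

**Reduction to two files.** Fix files $f,f'$ and let $D_t=y_{f,t}-y_{f',t}$, extended by zero to $t\le-d$. With $\mathsf L$ the lag operator, put $e_t=P(\mathsf L)D_t$ and $\mu_t=D_t-e_t$. For $t\ge1$ we have $e_t=\xi_{f,t}-\xi_{f',t}$, so $\sum_{t\le T}\mathbb Ee_t^2\le C$.

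Match the files of $S_t^*\setminus S_t^\circ$ with those of $S_t^\circ\setminus S_t^*$. A matched pair has $D_t\ge0\ge\mu_t$, so the event $\mathcal X_t=\{|\mu_t|\le|e_t|\}$ occurs for it. Thus $\Gamma$ is at most the sum over all pairs of
$$\Lambda=\sum_{t=1}^T\mathbb E\big[|e_t|\mathbf 1_{\mathcal X_t}\big].$$

For $\lambda\in\mathcal U$, let $P_\lambda(z)=P(z)/(1-\lambda z)$. Then
$$Z_s^\lambda:=\sum_{u\le s}\lambda^{-u}e_u=\lambda^{-s}P_\lambda(\mathsf L)D_s \tag{5}$$
is a martingale for $s\ge0$, and it is bounded by $C$. Collect the real and imaginary parts in a vector $Z_s$. The lasting effect on slot $t$ of the shocks up to slot $s$ is
$$Y_s^t:=\sum_{u\le s}\bar g_{t-u}e_u=\sum_{\lambda\in\mathcal U}a_\lambda\lambda^tZ_s^\lambda=v_t^\top Z_s,$$
where $v_t$ is deterministic and $\|v_t\|\le C$. Lemma 2 therefore applies after rescaling. By (2),
$$\mu_t=Y_{t-1}^t+\sum_{j\ge1}\tau_je_{t-j},\qquad Y_t^t-Y_{t-1}^t=\bar g_0e_t. \tag{6}$$
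Let $\Xi_t=(1+|\bar g_0|)|e_t|+\sum_{j\ge1}|\tau_j||e_{t-j}|$. Young's convolution inequality gives $\sum_t\mathbb E\Xi_t^2\le C$. On $\mathcal X_t$, both $|Y_{t-1}^t|$ and $|Y_t^t|$ are at most $\Xi_t$.

**Part (a).** Slots with $\Xi_t>r$ contribute at most $\sum_t\mathbb E\Xi_t^2/r$ to $\Lambda$. Since $\bar g_0\ne0$, Lemma 2(i) covers the other slots. Hence $\Lambda\le C/r+C\sqrt{rT}$. Take $r=T^{-1/3}$.

**Part (b).** Now $v_t$ takes finitely many values. Applying Lemma 2(ii) to each of them gives
$$\sum_t\mathbb E\big[e_t^2\mathbf 1_{\mathcal X_t}\mathbf 1\{\Xi_t\le r\}\big]\le Cr.$$
Let $r_i=2^iT^{-1/2}$, and assign slot $t$ to the least $i\ge0$ with $\Xi_t\le r_i$. The expected number of slots in class $i$ is at most $C/r_i^2$. By Cauchy–Schwarz, the class contributes at most $Cr_i^{-1/2}$ to $\Lambda$. Summing over $i$ gives $\Lambda\le CT^{1/4}$.

**Part (c).** Let $J=\{j\ge0:\bar g_j\ne0\}$. As no lag is hidden, $0\in J$ and $\tau_j=0$ outside $J$. By periodicity, $|\bar g_j|\ge1/C$ on $J$.

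On $\mathcal X_t$, choose $j\in J$ to maximize $\rho^j|e_{t-j}|$, and put $s=t-j$. Then $|e_{t-i}|\le\rho^{j-i}|e_s|$ for all $i\in J$. In particular, $|\mu_t|\le|e_t|\le\rho^j|e_s|$. By (6),
$$Y_{s-1}^t=\mu_t-\sum_{i\ge1}\tau_ie_{t-i}-\sum_{i=1}^j\bar g_ie_{t-i}.$$
Both sums involve only $i\in J$ and are dominated by geometric series. Thus $|Y_{s-1}^t|,|Y_s^t|\le K|e_s|$ for some $K$ depending only on $\theta$. Consequently
$$\Lambda\le C+\sum_{j\in J}\rho^j\sum_{s=1}^T\mathbb E\Big[|e_s|\,\mathbf 1\big\{|Y_{s-1}^{s+j}|,|Y_s^{s+j}|\le K|e_s|\big\}\Big],$$
where the first term accounts for $s\le0$.

Fix $j\in J$ and note that $Y_s^{s+j}-Y_{s-1}^{s+j}=\bar g_je_s$. Apply Lemma 2(ii) with $r=K\delta$ to each value of $v_t$. It shows that shocks with $\delta/2<|e_s|\le\delta$ contribute at most $C$ to the inner sum. Shocks below $1/T$ contribute at most $1$, and there are $O(\ln T)$ other dyadic ranges. Hence $\Lambda=O(\ln T)$.

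In all three cases, (4) completes the proof. ∎

## V. Performance Evaluation

We evaluate Theorem 1 analytically, on demand processes that are hard even for a policy that knows their law. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 2.** *For all $1\le c<F$, the following bounds hold with constants depending only on $\theta$.*

*(a) If $\theta$ is periodic and lag $0$ is hidden, then $R_\theta^*(T)=\Omega(\min\{kT,\sqrt{kFT}\})$.*

*(b) If $\theta$ is periodic and some lag $j\ge1$ is hidden, then $R_\theta^*(T)=\Omega(T^{1/4})$.*

*(c) If $\theta$ is aperiodic, then $R_\theta^*(T)\ge T^{1/3}/(C\ln^2T)$ for infinitely many $T$.*

*(d) If $P(z)=(1-z)(1-\lambda z)(1-\bar\lambda z)$ with $\lambda=\exp(2\pi\mathrm i\varphi)$, then $R_\theta^*(T)=\Omega(T^{1/3})$.*

*(e) If $\theta=(1/2,1/2)$, then $R_\theta^*(T)=\Omega(\ln T)$.*

### A. Demand Setup

Constant demands are admissible because $P(1)=0$. In parts (b)–(e), give $c-1$ files demand $1$ and $F-c-1$ files demand $0$. The remaining two files have demands $1/2$ and $1/2+D_t$, where $|D_t|\le1/2$. We specify $D_t=\mu_t+e_t$ through its conditionally centered shocks $e_t$. Shocks and initial values of $D$ are zero unless specified.

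No policy earns more in expectation than the $c$ largest conditional means, so
$$R(T)\ge\sum_t\mathbb E[D_t^+-\mu_t^+].$$
Call $\mathbb E[D_t^+-\mu_t^+\mid\mathcal H_{t-1}]\ge0$ the *gain* of slot $t$. For a symmetric shock, it is the conditional mean of $(e_t-|\mu_t|)^+$. Below, $b>0$ is a sufficiently small constant depending on $\theta$. In parts (b)–(e), $T$ is large.

### B. Proof of Theorem 2

**Part (a).** Choose a multiple $p$ of the period of $\bar g$ with $\sum_{j\ge p}|\tau_j|\le1/4$. Start all files at the constant demand $1/2$, and form $G=\lfloor F/k\rfloor$ disjoint groups of $k$ files. Assign the $n=\lceil T/p\rceil$ slots $1,1+p,\dots$ to the groups in rotation. Put $\delta=b/\sqrt{2\lceil n/G\rceil}$.

In each of its slots, a group receives one common fair shock $\pm\delta$. It stops once the sum of its shocks reaches $b$ in absolute value. By Kolmogorov's inequality, this happens with probability at most $1/2$. By (2), all demands stay within $Cb\le1/2$ of $1/2$.

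Since $\bar g$ vanishes at multiples of $p$, every conditional mean in a shock slot is within $\delta/4$ of $1/2$. Suppose the cache holds $i$ files of the shocked group. After an upward shock, swapping in the other $k-i$ files improves it by at least $(k-i)\delta/2$. After a downward shock, swapping out the $i$ files improves it by at least $i\delta/2$. Both swaps are possible because $k\le c$ and $k\le F-c$. Thus
$$R(T)\ge nk\delta/8=\Omega(\min\{kT,\sqrt{kFT}\}).$$

**Part (b).** We use the hidden lag to steer the two files into an exact tie. Let $A=1+(|\bar g_0|+1)/|g_j|$. Choose a multiple $p>j$ of the period with $A\sum_{i\ge p}|\tau_i|\le1$. Put
$$n=\lfloor T/p\rfloor,\qquad r=\frac b{2A\sqrt n},\qquad\delta=\frac r{\lceil2\sqrt{nr/b}\,\rceil}=\Theta(n^{-3/4}).$$
Define a martingale $W$ with $W_0=0$ as follows. While $|W|<r$, it takes fair steps $\pm\delta$. From $\pm r$, it jumps to $\pm b$ with probability $r/b$ and is absorbed. Otherwise it jumps to $0$.

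Round $i\le n$ has two shocks:

- Slot $ip-j$ receives a fair steering shock $\pm\nu_i/g_j$, where $\nu_i=\sum_{s<ip-j}g_{ip-s}e_s$.
- Slot $ip$ receives the shock $W_i-W_{i-1}$.

Stop after a round in which $W$ is absorbed or the sum $W'$ of the steering shocks reaches $b$ in absolute value.

Since $\bar g_j=0$, the lasting part of $\nu_i$ is $\bar g_0W_{i-1}$. If all earlier shocks are at most $Ar$ in absolute value, its transient part is at most $r$. By induction, $|\nu_i/g_j|\le Ar$ in every round that is played. Also $|D_t|\le C(|W|+|W'|+b)\le1/2$.

The quantity $W^2\mathbf 1\{|W|\le r\}$ rises by $\delta^2$ in mean at a small step and falls by $r^2$ at a jump. So the expected number of jumps is at most $n\delta^2/r^2$, and absorption has probability at most $n\delta^2/(rb)\le1/4$. The sum $|W'|$ reaches $b$ with probability at most $nA^2r^2/b^2=1/4$.

Each round is therefore played with probability at least $1/2$. Given that it is played, $\mu_{ip}=0$ with probability at least $1/2$, and the gain is then at least $\delta/2$. Hence $R(T)\ge n\delta/8=\Omega(T^{1/4})$.

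**Part (c).** We apply shocks in bursts whose total lasting effect has a law that does not depend on their timing. For $|\nu|=1$ and $\nu\ne1$, zero is a convex combination of finitely many powers of $\nu$. Multiplying such relations and normalizing gives a polynomial $Q(z)=\sum_{l=0}^Lw_lz^l$, with $w_l\ge0$ and $w_0=1$, that vanishes at every product $\lambda\lambda'\ne1$ of elements of $\mathcal U$.

A burst at $t$ consists of independent shocks $e_{t+l}\sim\mathcal N(0,\delta^2w_l)$ for $0\le l\le L$. It changes the variables $Z^\lambda$ of (5) by a centered Gaussian vector $(\Delta^\lambda)$ with
$$\mathbb E\Delta^\lambda\Delta^{\lambda'}=\delta^2Q(1)\mathbf 1\{\lambda\lambda'=1\}.$$
As $\Delta^{\bar\lambda}=\overline{\Delta^\lambda}$, these moments determine its law, which does not depend on $t$.

Take $\lambda_0=\exp(2\pi\mathrm i\omega)\in\mathcal U$ with $\omega$ irrational. Let $n>L$ be a large continued-fraction denominator of $\omega$. The points $\lambda_0^l$, $0\le l<n$, are at least $1/n$ apart, so
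$$\sum_{0<l<n}|1-\lambda_0^l|^{-1}\le Cn\ln n. \tag{7}$$
Put $\delta=1/(n\ln n)$ and $T=6n^3$. Divide time into $2n^2$ blocks of $3n$ slots. Within a block, let $X_t=\sum_\lambda a_\lambda\lambda^tZ^\lambda$, with $Z$ taken at the start of the block. The block *succeeds* if $|X_t|\le\delta$ in one of its first $n$ slots. Start one burst in the first such slot, or in the block's $n$th slot if there is none.

After $i$ blocks, $Z$ is a sum of $i$ independent, identically distributed Gaussian vectors. In the next block, $X$ is therefore centered Gaussian with
$$\mathbb EX_tX_s=i\delta^2Q(1)\sum_\lambda|a_\lambda|^2\lambda^{t-s}.$$
Since $1,\lambda_0\in\mathcal U$, its correlation $\varrho_l$ at lag $l$ satisfies $1-\varrho_l^2\ge|1-\lambda_0^l|^2/C$. For $n^2\le i<2n^2$ and $s\ne t$, it follows that
$$\mathbb P(|X_t|\le\delta)=\Theta(1/n),\qquad\mathbb P(|X_t|\le\delta,\ |X_s|\le\delta)\le\frac C{n^2|1-\lambda_0^{t-s}|}.$$
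By (7), the number of qualifying slots has mean $\Theta(1)$ and second moment $O(\ln n)$. The second moment method, used as in [15], gives success probability at least $1/(C\ln n)$.

To keep demand bounded, stop all shocks once $\|Z_t\|\ge b$ or a drawn shock exceeds $b$ in absolute value. In the latter case, replace that shock by zero, which preserves symmetry. Then $|D_t|\le Cb\le1/2$. By the inequalities of Doob and Chebyshev, stopping has probability at most $Cn^2\delta^2=C/\ln^2n$.

In a successful block with no prior stop, all earlier shocks are at least $n$ slots old. So $|\mu_t|\le\delta+C\rho^n\le2\delta$ when the burst starts, and the gain is at least $\delta/C$. Summing over the last $n^2$ blocks gives $R(T)\ge n/(C\ln^2n)$.

**Part (d).** Here $\tau=0$. Start from $D_t=b\operatorname{Re}\lambda^t$ for $t\le0$. Then $\mu_t=\alpha+\operatorname{Re}(\beta\lambda^t)$, where
$$\alpha=a_1\sum_{1\le s<t}e_s,\qquad\beta=b+2a_\lambda\sum_{1\le s<t}\lambda^{-s}e_s .$$
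Let $\delta=T^{-1/3}$. While $|\alpha|+|\beta-b|<b/2$, apply a fair shock $\pm\delta$ whenever $|\mu_t|\le\delta/2$. Each shock gains at least $\delta/4$, and $|D_t|\le2b+C\delta\le1/2$.

Before stopping, $|\alpha|<|\beta|<2b$, so $\alpha+\operatorname{Re}(\beta z)$ vanishes at some $z$ on the unit circle. Fibonacci approximations to $\varphi$ show that any $n$ consecutive powers of $\lambda$ are $C/n$-dense in the circle. Hence the wait for a shock is at most $C_1/\delta$ slots, for a constant $C_1$.

For a large enough constant $C_2\ge C_1$, Doob's inequality shows that the first $\lfloor1/(C_2\delta^2)\rfloor$ shocks cause no stop with probability at least $1/2$. They then all occur by slot $\delta^{-3}=T$. Thus $R(T)=\Omega(1/\delta)$.

**Part (e).** Here $g_j=\frac23+\frac13(-\frac12)^j$. Put $n=\lfloor T/7\rfloor$, $L=\lfloor\log_{16}(n/4)\rfloor$ and $\delta=4^{-L}b$. Let $M$ be the martingale on $\{\pm4^l\delta:0\le l\le L\}$ that starts at $\delta$ and moves to an adjacent point at every step, until it is absorbed at $\pm b$.

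Set $D_t=\delta$ for $t\le0$, and $e_{7i}=\frac32(M_i-M_{i-1})$. Then $D_{7i}=M_i+U_i$, where $U_0=0$ and
$$U_i=-U_{i-1}/128+(M_i-M_{i-1})/2 .$$
We have $|M_i-M_{i-1}|\le3|M_{i-1}|$ and $|M_i|\ge|M_{i-1}|/4$. Induction gives $|U_i|\le2|M_{i-1}|\le8|M_i|$, so $|D_t|\le3b$ for all $t$.

Suppose $M_{i-1}=x=4^l\delta$ with $0<l<L$. Then $0<\mu_{7i}\le17x/16$, and $e_{7i}=-9x/8$ with probability $4/5$. The gain is therefore at least $x/20$.

Before absorption, steps have size at least $\delta$. So $M_n$ is unabsorbed with probability at most $b^2/(n\delta^2)\le1/4$. The process $|M_i-x|$ has drift $6x/5$ at $x$ and no drift elsewhere. Hence
$$\tfrac{6x}5\,\mathbb E\#\{i<n:M_i=x\}=\mathbb E|M_n-x|-|\delta-x|\ge\tfrac{3b}4-2x\ge\tfrac b4 .$$
Each of the $L-1$ levels thus contributes at least $b/96$, which gives $R(T)=\Omega(\ln T)$. ∎

### C. Resulting Rates

For a fixed library, Theorems 1 and 2 give the following classification.

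| Location parameter | Optimal regret |
|---|---|
| Not persistent, or periodic with no hidden lag | $O(\ln T)$ |
| Periodic, some lag hidden, but not lag $0$ | $\Theta(T^{1/4})$ |
| Aperiodic, lag $0$ not hidden | exponent $1/3$ |
| Periodic, lag $0$ hidden | $\Theta(\sqrt T)$ |
| Aperiodic, lag $0$ hidden | exponent in $[1/3,1/2]$ |

The second row occurs for $d=5$. Indeed, $P(z)=(1-z^2)(1+z/4-z^3/4)$ has $\bar g_j=(1+(-1)^j)/2$ and $g_1=-1/4$.

Every $\theta$ with nonnegative entries lies in the first row. If such a $\theta$ is persistent, let $p=\gcd\{i:\theta_i>0\}$. Then $\mathcal U$ consists of $p$th roots of unity, and $g_j=0$ unless $p$ divides $j$. By the renewal theorem, $g_{jp}$ has a positive limit, so no lag is hidden. Polynomial regret therefore requires a negative coefficient.

**Corollary 1.** *Over fixed $\theta\in\mathbb R^d$, the fastest growth of $R_\theta^*(T)$ is $O(1)$ for $d=1$, $\Theta(\ln T)$ for $d=2$, $\Theta(T^{1/3})$ for $d=3$, and $\Theta(\sqrt T)$ for $d\ge4$. For $d\ge4$ and $\zeta\ge3$, the minimax regret of $N$ ENs with unknown parameters of norm at most $\zeta$ is*
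$$\Theta\big(\gamma N\min\{kT,\sqrt{kFT}\}\big), \tag{8}$$
*with constants depending only on $d$ and $\zeta$.*

*Proof.* For $d=1$, cache $S_t^\circ$. If $\theta=1$, the regret telescopes to at most $c$. Otherwise $\theta$ is not persistent, and the regret is at most $\Gamma\le CF$.

For $d=2,3$, consider a persistent $\theta$. No lag is hidden if $\mathcal U=\{1\}$, since $\bar g_j=a_1\ne0$. The same holds if all zeros of $P$ are on the unit circle, since $g=\bar g$. These cases cover $d=2$, where $\theta$ is also periodic. For $d=3$, the only other case is $P=(1-z^2)(1-\kappa z)$ with $|\kappa|<1$, where $\bar g_0=1/(1-\kappa^2)\ne0$. Theorem 1 gives the upper bounds, and Theorem 2(d) and (e) match them.

For $d=4$, let $\kappa\in(0,1)$ solve $\kappa+\kappa^2=\varphi$, and take
$$P(z)=(1-z)(1+\varphi z+z^2)(1+\kappa z).$$
Then $\theta\approx(-1.485,\,0.082,\,1.536,\,0.867)$ has norm less than $3$, and $\mathcal U$ consists of fifth roots of unity. Since $\varphi(\varphi-1)=1$,
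$$\tau_0=\frac{\kappa^3}{(1+\kappa)(1-\varphi\kappa+\kappa^2)}=1 .$$
So $\bar g_0=0$, and Theorem 2(a) applies. Pad $\theta$ with zeros for larger $d$, and use independent copies at the $N$ ENs. The upper bound follows from (3) and $R(T)\le kT$. ∎

Thus, for the features used in [1] and a fixed library, $\sqrt T$ regret is attainable with no logarithmic factor. By (8), however, the library size must enter through $\sqrt F$, and not only through a logarithm as it does in [1].

The lower bounds use real-valued demands and so describe large request volumes. For integer counts in $[0,\gamma]$, comparison with a conditionally independent copy gives $\mathbb E|\xi|\le2\mathbb E\xi^2$. Lemma 1 then also caps $\Gamma$ at $2FB^2\gamma^2$.

## VI. Conclusion

This paper shows that a cache can approach the clairvoyant benchmark when bounded demand is linear in its own past. The reason is that such demand carries only a finite amount of noise, which is also a restriction to keep in mind when adopting the model. The rate is set by the seasonal modes of the location and by its hidden lags. Two questions remain open: the exponent of an aperiodic location whose lag $0$ is hidden, and the sharp dependence on $F$ in the regimes below $\sqrt T$.

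## Appendix A: Proof of Lemma 1

Drop the index $f$. The variable $M_t=\sum_{j=0}^{d-1}b_jy_{t-j}$ lies in a fixed interval of length $B$. By (1),
$$M_t-M_{t-1}=\xi_t-P(1)y_{t-d}.$$
Let $K_t\in[0,B]$ be the distance from $M_t$ to the lower endpoint if $P(1)\le0$, and to the upper endpoint otherwise. Then $K_t=K_{t-1}+|P(1)|y_{t-d}\pm\xi_t$ with a fixed sign. Since demand is nonnegative, $\mathbb EK_t^2\ge\mathbb EK_{t-1}^2+\mathbb E\xi_t^2$. Summing proves the first claim.

The same recursion gives $|P(1)|\sum_t\mathbb Ey_{t-d}\le B$. If $P(1)\ne0$, the second claim follows from $\mathbb E|\xi_t|\le2\mathbb Ey_t$.

If $(g_j)$ is unbounded, then $P(z)=(1-\lambda z)^sQ(z)$ for a polynomial $Q$, where either $s=1$ and $|\lambda|>1$, or $s=2$ and $|\lambda|=1$. Put $w_j=(j+1)^{s-1}\lambda^j$. The bounded variable $Q(\mathsf L)y_T$ equals $\sum_{t=1}^Tw_{T-t}\xi_t$ plus an $\mathcal H_0$-measurable term. Orthogonality gives $\sum_t|w_{T-t}|^2\mathbb E\xi_t^2\le C$. Since $\sum_j|w_j|^{-2}<\infty$, Cauchy–Schwarz completes the proof. ∎

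## Appendix B: Proof of Lemma 2

(i) Let $(\mathcal H_t)$ be the filtration of the martingale. Let $\chi$ clip a real number to $[-r,r]$, and put $\psi_t=|\chi(X_t')-\chi(X_t)|\ge|X_t'-X_t|I_t$. For $u\in\mathbb R^q$, define
$$G_t=\mathbb E\Big[\sum_{s>t}\psi_s\,\Big|\,\mathcal H_t\Big],\qquad H_t(u)=\operatorname{ess\,sup}\,(G_t+u^\top Z_t).$$
Each $H_t$ is a deterministic convex Lipschitz function.

Fix $t$ and write $v=v_t$. Let $\beta(u)=\frac12[H_t(u+2v)-H_t(u)]$. By convexity, the interval $J=[\beta(u-2v),\beta(u)]$ is nonempty. Almost surely,
$$\begin{aligned}G_t+u^\top Z_t&\le\min\{H_t(u),\ H_t(u+2v)-2X_t',\ H_t(u-2v)+2X_t'\}\\&=H_t(u)-2\operatorname{dist}(X_t',J).\end{aligned}$$
Since $\chi$ is nondecreasing and $1$-Lipschitz,
$$\psi_t\le\chi(\beta(u))-\chi(\beta(u-2v))+\operatorname{dist}(X_t',J)+\operatorname{dist}(X_t,J).$$
Jensen's inequality gives $\operatorname{dist}(X_t,J)\le\mathbb E[\operatorname{dist}(X_t',J)\mid\mathcal H_{t-1}]$. Add the two displays, condition on $\mathcal H_{t-1}$, and take the essential supremum. This yields
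$$H_{t-1}(u)\le H_t(u)+\chi(\beta(u))-\chi(\beta(u-2v)). \tag{9}$$

Now average (9) over $u\sim\mathcal N(0,\sigma^2I_q)$, a device borrowed from perturbed-leader analysis [16]. Shifting this density by $2v$ changes it by at most $2/\sigma$ in $L^1$. As $|\chi|\le r$, the last two terms of (9) together average to at most $2r/\sigma$.

Finally, $H_T(u)\le\|u\|$ and $H_0(u)\ge\mathbb EG_0+u^\top\mathbb EZ_0$. Summing over $t$ gives
$$\sum_t\mathbb E\psi_t=\mathbb EG_0\le\sigma\sqrt q+2rT/\sigma .$$
Choosing $\sigma^2=2rT/\sqrt q$ proves (i).

(ii) Let $\phi(x)=x^2$ for $|x|\le r$, and $\phi(x)=2r|x|-r^2$ otherwise. This function is convex, and it is quadratic on $[-r,r]$, so
$$\phi(X_t')-\phi(X_t)-\phi'(X_t)(X_t'-X_t)\ge(X_t'-X_t)^2I_t .$$
The linear term has mean zero, and $X_{t+1}=X_t'$. The sum of the expectations therefore telescopes to at most $\mathbb E\phi(X_T')\le2r$. ∎
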